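# SUCCESSIVE SUBSTITUTION SAMPLING BEFORE EQUILIBRIUM: VALID INTERVALS AND OPTIMAL RATES FOR INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

The successive substitution sampler of Doss (1994) was designed to approximate the posterior distribution of a distribution function under a mixture of Dirichlet priors. We study what it produces after $k$ iterations on $n$ interval censored observations. We assume that inspection times are separated, fill a compact window and fall on each end of it with positive probability. We also assume that the true density is bounded above and below on the window, with positive mass on either side, that the prior precision is bounded, and that the starting distribution has a Lipschitz log density ratio to the truth. For $n^{2/5}\ll k\le n^{2/3}/(\log n)^6$, the output at an interior point where the densities are continuous is asymptotically normal. Its limiting variance across independent runs is always $1+\sqrt2$ times the limiting sampling variance of its median, so quantiles of the unconverged sampler give asymptotically exact confidence intervals. Started at a regular parametric fit and stopped suitably, the sampler attains the minimax rate $r^{1/5}n^{-2/5}$ over neighborhoods of radius $r\ge n^{-1/2}$ of the parametric family. Running it longer destroys these gains. Under a domination condition on the family, the $L^2$ error at every later iteration, and under the posterior itself, is $n^{-1/3}$ up to logarithmic factors.

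*AMS subject classifications.* Primary 62G05, 62G20; secondary 62N02, 60J05.

*Key words and phrases.* Dirichlet prior, successive substitution sampling, interval censoring, early stopping, coverage, Markov chain.

## 1. Introduction and summary

A statistician with censored lifetimes often has a parametric family in mind but does not fully trust it. One would like a procedure that is nearly parametric when the family is nearly right, remains accurate when it is wrong, and reports its uncertainty correctly. Doss (1994) proposed a mixture of Dirichlet priors [Antoniak (1974)] centered on the family. He computed the posterior by alternately imputing the lifetimes and redrawing their distribution, and he proved that this chain converges for a fixed data set. In his data analysis he made many independent runs of 100 iterations each.

Later work has concentrated on the posterior. Doss and Huffer (2003) developed other ways to simulate it. Kim (2009) proved a Bernstein–von Mises theorem for doubly censored data, where some lifetimes are seen exactly. For interval censored data, Ghosal and van der Vaart (2007) showed that a Dirichlet posterior contracts at rate at least $(\log n/n)^{1/3}$. Apart from the logarithm, this is the rate of the nonparametric maximum likelihood estimator [Groeneboom and Wellner (1992)].

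We treat the sampler itself as the statistical procedure. Under the assumptions of Section 2, which include positive probability of inspection at both ends of the observation window, it has the properties asked for above *before* it converges.

1. Up to about $n^{2/3}$ iterations, the error at a point is at most of order $\rho/k+k^{1/4}n^{-1/2}$. Here $\rho$ is the distance from the starting distribution to the truth in a Lipschitz metric (Theorem 1).
2. Once the first term is negligible, the output is asymptotically normal. Simulation variance and sampling variance are in the universal ratio $1+\sqrt2$. The central 79.3% interval of the simulated values is asymptotically a 95% confidence interval (Theorem 2).
3. From a regular parametric start, the sampler attains the minimax rate over neighborhoods of the family. A data-driven stopping rule adapts to the size of the neighborhood up to logarithmic factors. It returns the parametric fit, with probability tending to one, when the family is correct (Theorem 3).
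4. For a dominated family, the error after about $n^{2/3}$ iterations stays at $n^{-1/3}$, up to logarithms, at all times and at equilibrium (Theorem 4). So the sampler at $k\asymp n^{2/5}$ is more accurate than its target by a power of $n$.

Several related ideas have earlier sources. The rate $n^{-2/5}$ is attained by smoothed maximum likelihood estimators [Groeneboom, Jongbloed and Witte (2010), Groeneboom (2014)]. Parametric starts for kernel estimators are due to Hjort and Glad (1995). Early stopping is well understood for linear inverse problems [Bissantz, Hohage, Munk and Ruymgaart (2007)]. For the EM algorithm it has been advocated by Laird and Louis (1991), Chae, Martin and Walker (2017) and Mordant et al. (2026). Duvenaud, Maclaurin and Adams (2016) interpret an unfinished optimization as approximate Bayesian inference. Conservative coverage under undersmoothing is known for Gaussian priors in linear problems [Knapik, van der Vaart and van Zanten (2011)].

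These works do not treat the present chain, which is nonlinear, injects fresh noise at each step and takes values in the discrete distributions. To our knowledge, its large-sample distribution before equilibrium has not been obtained.

Section 2 states the results and Section 3 specializes them to current status data. Sections 4 and 5 contain the proofs for early and late iterations. Section 6 discusses the assumptions.

## 2. The algorithm and the main results

### 2.1. Preliminaries

The lifetimes $X_1,\dots,X_n$ are i.i.d. from $F_*$. Each subject is inspected at a random number $q\ge1$ of times $T_1<\dots<T_q$ in a window $J=[\tau_1,\tau_2]$. The schedules are i.i.d. and independent of the lifetimes. A schedule cuts the line into *cells* $(-\infty,T_1],(T_1,T_2],\dots,(T_q,\infty)$, and we observe the cell $A_i$ containing $X_i$. Let
$$\gamma=\text{Lebesgue measure on }J+\delta_{\tau_1}+\delta_{\tau_2}.$$

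**ASSUMPTION A.** For some $\delta>0$:

(i) $F_*(\tau_1)\ge\delta$, $1-F_*(\tau_2)\ge\delta$, and on $(\tau_1,\tau_2]$ the distribution $F_*$ has a density $f_*$ with values in $[\delta,1/\delta]$.

(ii) $T_{j+1}-T_j\ge\delta$. The measure $E\sum_j\delta_{T_j}$ has a $\gamma$-density with values in $[\delta,1/\delta]$. The measure $E\sum_{j<q}\delta_{(T_j,T_{j+1})}$ has a $\gamma\times\gamma$-density bounded by $1/\delta$.

The prior is $\Pi=\int\mathcal D_{\alpha_\theta}\,\nu(d\theta)$, where $\mathcal D_\alpha$ is the Dirichlet prior and $\alpha_\theta=M_\theta H_\theta$.

**ASSUMPTION B.** The distributions $H_\theta$ are nonatomic, and $0<M_\theta\le M$.

The sampler starts from a distribution $F_0=H$, which may depend on the data. For $k=1,2,\dots$:

1. Draw $X_i^{(k)}$ from $F_{k-1}$ conditioned on $A_i$, independently for $i\le n$.
2. Draw $\theta_k$ from its posterior given the complete sample $\mathbf X^{(k)}$.
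3. Draw $F_k$ from the Dirichlet prior with parameter $\alpha_{\theta_k}+\sum_i\delta_{X_i^{(k)}}$.

Doss's initialization corresponds to $H=H_\theta$ with $\theta\sim\nu$.

Let $a_0$ equal $\log(dH/dF_*)$ on $(\tau_1,\tau_2]$. On each of the two tails, let it equal the logarithm of the ratio of the masses that $H$ and $F_*$ give to that tail. Define the distance
$$\rho(H,F_*)=\sup|a_0|+\big(\text{Lipschitz constant of }a_0\text{ on }(\tau_1,\tau_2]\big).$$
Throughout,
$$\ell=\log n,\qquad k_n=\lfloor n^{2/3}\ell^{-6}\rfloor,\qquad h_k=(k+1)^{-1/2},\qquad \sigma_k=\{\ell/(nh_k)\}^{1/2}.$$

### 2.2. The first $k_n$ iterations

**THEOREM 1.** *Assume A and B, and fix $\rho_0$. There are a constant $C$ and events $E_n$, determined by the data, with $P(E_n)\to1$ and the following property. On $E_n$, for every $H$ with $\rho=\rho(H,F_*)\le\rho_0$,*
$$\sup_J|F_k-F_*|\le C\Big(\frac{\rho}{k+1}+\sigma_k\Big)\quad\text{for all }k\le k_n \tag{2.1}$$
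*with conditional probability at least $1-C/n$. For $t\in J$ and deterministic $k\le k_n$,*
$$F_k(t)-F_*(t)=O_P\Big(\frac{\rho}{k+1}+\frac{(k+1)^{1/4}}{n^{1/2}}\Big). \tag{2.2}$$
*These statements are uniform given $\delta,J,M$ and $\rho_0$.*

Let $A_j^-$ and $A_j^+$ be the cells to the left and right of $T_j$. Let $w$ be the $\gamma$-density of
$$E\sum_j\{F_*(A_j^-)^{-1}+F_*(A_j^+)^{-1}\}\,\delta_{T_j},$$
and put $V(t)=\{f_*(t)/(\pi w(t))\}^{1/2}$.

**THEOREM 2.** *Assume A and B. Let $t$ be an interior point of $J$ at which $f_*$ and $w$ are continuous. Let $k\to\infty$ with $k\le k_n$. Let the start, which may be randomized, satisfy $\rho=O_P(1)$ and $n\rho^2k^{-5/2}\to0$ in probability. Then there are functions $S_n$ of the data such that*
$$S_n\Rightarrow N\big(0,(2-\sqrt2)V(t)\big)$$
*and, in probability,*
$$\mathcal L\big(n^{1/2}k^{-1/4}\{F_k(t)-F_*(t)\}-S_n\mid\text{data}\big)\Rightarrow N\big(0,\sqrt2\,V(t)\big).$$
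*Consequently, for $z>0$, the interval between the $\Phi(-z)$ and $\Phi(z)$ quantiles of $\mathcal L(F_k(t)\mid\text{data})$ covers $F_*(t)$ with probability tending to*
$$2\Phi\Big(z\sqrt{1+\sqrt2}\Big)-1. \tag{2.3}$$

In particular, Theorem 2 applies to Doss's initialization for $n^{2/5}\ll k\le k_n$, provided that $\rho(H_\theta,F_*)<\infty$ for $\nu$-almost all $\theta$.

Let $\mathcal C(r)$ be the set of $F_*$ that satisfy A(i) and $\inf_\theta\rho(H_\theta,F_*)\le r$. The radius $r$ may depend on $n$ but is bounded.

**THEOREM 3.** *Assume A and B, and let the family $\{H_\theta\}$ have finite $\rho$-diameter. Start at $H_{\hat\theta}$, where $\rho(H_{\hat\theta},F_*)=O_P(r+n^{-1/2})$ uniformly over $\mathcal C(r)$ for each such $r$.*

(i) *If $k=\lfloor(nr^2)^{2/5}\rfloor$, then $F_k(t)-F_*(t)=O_P(n^{-1/2}+r^{1/5}n^{-2/5})$ uniformly over $\mathcal C(r)$. This is the minimax rate if $r\ge n^{-1/2}$, $t$ is interior, and some $H_\theta$ satisfies A(i) with $2\delta$ in place of $\delta$.*

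(ii) *For a sufficiently large constant $C'$, let $\hat k$ be the least $k$ such that $\sup_J|F_k-F_j|\le C'\sigma_j$ for all $k\le j\le k_n$. Uniformly over $\mathcal C(r)$,*
$$\sup_J|F_{\hat k}-F_*|=O_P\big((\ell/n)^{1/2}+r^{1/5}(\ell/n)^{2/5}\big).$$
*If $F_*$ belongs to the family, then $F_{\hat k}=H_{\hat\theta}$ with probability tending to one.*

The rule in (ii) is that of Lepskii (1990). The condition on $\hat\theta$ is the usual rate for the maximum likelihood estimator in a regular compact family.

### 2.3. All later iterations

**ASSUMPTION C.** $M_\theta\ge1/M$. There is a nonatomic probability measure $\bar H$ such that $H\le M\bar H$, $H_\theta\le M\bar H$ for all $\theta$, and $\int\sup_\theta(dH_\theta/d\bar H)^{-\delta}\,d\bar H\le M$.

**THEOREM 4.** *Assume A, B and C, and let $\rho(H,F_*)\le\rho_0$. Then*
$$\inf_{k\ge k_n}P\big(n^{-1/3}\ell^{-9}\le\|F_k-F_*\|_{L^2(J)}\le n^{-1/3}\ell^{5}\mid\text{data}\big)\to1$$
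*in probability. The same bounds hold for a draw from the posterior.*

When $k\ge n^{2/3}\ell^{21}$, the normalized error of Theorem 2 therefore tends to zero in $L^2(J)$. So the exponent $2/3$ in that theorem cannot be increased.

## 3. Illustration on current status data

Suppose that each subject is examined once, at a time that has $\gamma$-density $g$ bounded above and below. Thus some subjects are examined on the first day of the study, some on the last, and the rest in between. Here $w=g/\{F_*(1-F_*)\}$, and
$$V(t)=\Big\{\frac{f_*(t)F_*(t)(1-F_*(t))}{\pi g(t)}\Big\}^{1/2}.$$
Let $\tau_1>0$, and let $H_\theta$ be exponential with rate in a compact subinterval of $(0,\infty)$ and with constant precision. Then $\rho(H_\theta,F_*)$ is finite for every $F_*$ that satisfies A(i) and has a Lipschitz density on $J$. For a start in the family, Assumption C holds with $\bar H$ the member of smallest rate.

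Table 1 evaluates (2.3). The same table applies to every design in Assumption A.

**TABLE 1.** *Limiting coverage of central intervals of the simulated values*

| Simulated probability | 0.500 | 0.793 | 0.900 | 0.950 |
|---|---|---|---|---|
| Limiting coverage | 0.705 | 0.950 | 0.989 | 0.998 |

The constant has a simple source. Consider the linearized chain in a direction where the observed fraction of information is $x$. After $k$ steps, the data contribute variance $\{1-(1-x)^k\}^2/(nx)$ and the simulation contributes $\{1-(1-x)^{2k}\}/(nx)$. These agree as $k\to\infty$ for fixed $x$. But $F(t)$ weights the directions like $x^{-1/2}dx$ near zero, and the two integrals are asymptotically in the ratio $(2-\sqrt2):\sqrt2$. The work lies in showing that the linearization is valid.

## 4. Analysis of the first $k_n$ iterations

### 4.1. The linearized step

The rule for choosing $\theta_k$ plays no role in this section. Merge $(-\infty,\tau_1]$ into the point $\tau_1$ and $(\tau_2,\infty)$ into a point $\infty$, so that the state space is $S=J\cup\{\infty\}$. Then change the time scale by $F_*$. After reducing $\delta$, we may assume that A(ii) holds, that $J\subset[\delta,1-\delta]$, that $F_*(t)=t$ on $J$, and that every possible cell has $F_*(A)\ge\delta$. This changes $\rho$ by a bounded factor and replaces $w$ by $w/f_*$, so that $V=(\pi w)^{-1/2}$.

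We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the $L^2(\gamma)$ norm, and $\lesssim$ for inequality up to a constant. For a signed measure $\mu$ on $S$, write $\mu(f)=\int f\,d\mu$, let $f\mu$ be the measure with density $f$, and put
$$\mu^\natural(t)=\mu[\tau_1,t]-t\mu(S),\qquad t\in J.$$
A measure $v$ of total mass zero is identified with the function $v^\natural$. If $f(y)-f(x)=\int_{[x,y)}\dot f\,d\gamma$ for all $x<y$ in $S$, then
$$(fF_*)^\natural=-\Gamma\dot f,\qquad\text{where }\ \Gamma z(t)=\int(t\wedge s-ts)\,z(s)\,\gamma(ds).$$
The function $\Gamma z$ solves $-y''=z\gamma$ on $(0,1)$ with zero boundary values. Since $\gamma$ has atoms at the ends of $J$, we have $\|\dot a_0\|\lesssim\rho$.

Let $P$ also denote the law of the observed cell $A$, and let $P_n$ be its empirical version. Define
$$\mathcal I\mu(x)=P\big[1_A(x)\mu(A)/F_*(A)^2\big],\qquad Kf=\mathcal I(fF_*).$$
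Then $Kf(x)=E[E\{f(X)\mid A\}\mid X=x]$, so $K$ is self-adjoint on $L^2(F_*)$ and $0\le K\le1$. For $v,v'$ of mass zero, summing over the cells of a schedule gives
$$\langle v,v'\rangle:=P\big[v(A)v'(A)/F_*(A)^2\big]=\int v'\,Wv\,d\gamma,\qquad W=w-B.$$
Here $w\asymp1$, and $B$ is a symmetric integral operator with bounded kernel. By the Cauchy–Schwarz inequality, $\langle v,v\rangle\ge E\max_jv(T_j)^2$. Since $q$ is bounded, $\langle v,v\rangle\asymp\|v\|_2^2$. Thus $W$ is invertible on $L^2(\gamma)$. It is also invertible on bounded functions, because $Wv=z$ gives $v=(z+Bv)/w$.

Taking $v'=\delta_y-\delta_x$ shows that $(\mathcal Iv)^{\boldsymbol\cdot}=-Wv$. Hence
$$((\mathcal I\mu)F_*)^\natural=L\mu^\natural,\qquad L=\Gamma W.$$
Moreover $\langle Lv,v'\rangle=F_*(\mathcal Iv\,\mathcal Iv')$. By Jensen's inequality, $L$ is self-adjoint for $\langle\cdot,\cdot\rangle$ with spectrum in $[0,1]$. Put $Q=1-L$ and
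$$[\mu]_d=d|\mu\{\tau_1\}|+d|\mu\{\infty\}|+\sup\{|\mu(I)|: I\subset(\tau_1,\tau_2]\text{ an interval of length at most }d\}.$$
This is nondecreasing in $d$, and $[\mu]_{2d}\le2[\mu]_d$.

**LEMMA 1.** *For all $m\ge0$,*
$$\|Q^m\mu^\natural\|\lesssim\min(\|\mu^\natural\|,[\mu]_{h_m}),\qquad \|Q^mL\mu^\natural\|\lesssim h_m^2[\mu]_{h_m},\qquad \|Q^m(fF_*)^\natural\|\lesssim h_m^2\|\dot f\|.$$

**PROOF.** We first show that, for $|\lambda|\ge1$ and $|\arg\lambda|\le3\pi/4$,
$$\|(1+\lambda L)^{-1}\Gamma z\|\lesssim\|z\|/|\lambda|. \tag{4.1}$$
The function $y=(1+\lambda L)^{-1}\Gamma z$ solves $-y''+\lambda(Wy)\gamma=z\gamma$. Test this equation against $\bar y$, multiply by $e^{-i\arg\lambda/2}$ and take real parts. This gives $\|y\|_2\lesssim\|z\|/|\lambda|$, and so the same bound for $|y(\tau_1)|$, $|y(\tau_2)|$ and $\|By\|$.

Subtract from $y$ the affine function with the same values at the ends of $J$. The difference $u$ vanishes there and solves $-u''+\lambda wu=\tilde z$ inside $J$, with $\|\tilde z\|\lesssim\|z\|$. Following Combes and Thomas (1973), test against $\chi^2\bar u$, where $\chi(x)=\exp(-c|\lambda|^{1/2}|x-t|)$ and $c$ is small. The term containing $\chi'$ is absorbed, and
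$$\int_J\chi^2(|u'|^2+|\lambda||u|^2)\,dx\lesssim\frac{\|z\|^2}{|\lambda|}\int_J\chi^2dx\lesssim\frac{\|z\|^2}{|\lambda|^{3/2}}.$$
Therefore $|u(t)|^2\le2\int|\chi u||(\chi u)'|\,dx\lesssim\|z\|^2/|\lambda|^2$, which proves (4.1).

Since $(1+\lambda L)^{-1}=1-\lambda(1+\lambda L)^{-1}\Gamma W$, we get $\|(s-L)^{-1}\|\lesssim1/|s|$ for $0<|s|\le1$ and $|\arg s|\ge\pi/4$. Away from $[0,1]$ the resolvent is bounded, because $(s-L)^{-1}=s^{-1}\{1+L(s-L)^{-1}\}$ and $L$ maps $L^2(\gamma)$ to bounded functions.

Apply Cauchy's formula on the boundary of the union of the disc $|s|\le h_m^2/2$ and the quadrilateral with vertices $0,e^{i\pi/4},3/2,e^{-i\pi/4}$. On the straight parts, $|1-s|^m\le e^{-cm|s|}$. It follows that
$$\|Q^mL^j\|\lesssim h_m^{2j},\qquad j=0,1,2.$$
The last assertion of the lemma follows from $(fF_*)^\natural=-LW^{-1}\dot f$.

For the others, mollify $\mu^\natural$ at scale $d=h_m$. This gives $y$ with $\|\mu^\natural-y\|\lesssim[\mu]_d$ and $\|y\|_{C^2(J)}\lesssim[\mu]_d/d^2$. Extend $y$ linearly so that it vanishes at $0$ and $1$. Then $y=\Gamma z=LW^{-1}z$ with $\|z\|\lesssim[\mu]_d/d^2$; the two corners are accounted for by the atoms of $\gamma$. Apply the power bounds to $y$ and to $\mu^\natural-y$. □

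For $t\in J$, let $\varphi_m=(1-K)^m(1_{[\tau_1,t]}-t)$. Then $Q^m\mu^\natural(t)=\mu(\varphi_m)$. Apply Lemma 1 to point masses, to signed sums of their consecutive differences, and to $\operatorname{sign}(\varphi_m)F$. We obtain, for every distribution $F$,
$$\|\varphi_m\|+\text{(total variation of }\varphi_m)\lesssim1,\qquad F(|\varphi_m|)\lesssim h_m+\|F-F_*\|. \tag{4.2}$$
Put $c_m=F_*(\varphi_0\varphi_m)$. This sequence is nonincreasing, and $0\le c_m\lesssim h_m$.

**LEMMA 2.** *If $t$ is interior and $w$ is continuous at $t$, then $c_m\sim V(t)/(2\sqrt m)$.*

**PROOF.** For large real $\lambda$, we have $F_*(\varphi_0(1+\lambda K)^{-1}\varphi_0)=y(t)$, where $-y''+\lambda(Wy)\gamma=\delta_t$. Testing against $y$ gives $\int y'^2+\lambda\langle y,y\rangle=y(t)$. Together with $y(t)^2\lesssim\|y\|_2\{\|y\|_2+(\int y'^2)^{1/2}\}$, this gives $y(t)\lesssim\lambda^{-1/2}$.

By symmetry, $\int yz\,d\gamma=(1+\lambda L)^{-1}\Gamma z(t)$. So (4.1) gives $\int|y|\,d\gamma\lesssim1/\lambda$, and hence $\|By\|\lesssim1/\lambda$.

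The functions $Y(x)=\lambda^{1/2}y(t+\lambda^{-1/2}x)$ are thus bounded in $H^1$ on intervals that exhaust the line. Every local limit is a square integrable solution of $-Y''+w(t)Y=\delta_0$. Hence $\lambda^{1/2}y(t)\to1/(2w(t)^{1/2})$.

Taking $\lambda=s/(1-s)$ gives $\sum c_ms^m\sim\{4w(t)(1-s)\}^{-1/2}$ as $s\uparrow1$. The Tauberian theorem for power series with monotone coefficients [Feller (1971), XIII.5, Theorem 5] gives $c_m\sim\{4\pi w(t)m\}^{-1/2}$. □

### 4.2. The two sources of noise

Define
$$\kappa(x,y)=(P_n-P)\big[1_A(x)1_A(y)/F_*(A)^2\big],\qquad Z(x)=\int\kappa(x,y)\,F_*(dy),$$
$$U_k(t)=\sum_{m<k}F_*(\varphi_mZ)=(P_n-P)\psi_k,\qquad \psi_k(A)=E\Big\{\sum_{m<k}\varphi_m(X)\,\Big|\,A\Big\}.$$
By (4.2) and the definition of $K$,
$$P\psi_k=0,\qquad \|\psi_k\|\lesssim1/h_k,\qquad P\psi_k^2=\sum_{m<k}(c_m-c_{m+k})\lesssim1/h_k. \tag{4.3}$$

Fix an equally spaced grid of $n+1$ points in $J$, including its ends, and put $\omega(d)=(d\ell/n)^{1/2}+\ell/n$. Let $E_n$ be the event that, with suitable constants, for all $x<x'$ and $y$ in $S$,
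$$\|\kappa\|\lesssim\omega(1),\qquad |\kappa(x,y)-\kappa(x',y)|\lesssim\omega(\gamma[x,x')),$$
$$P_n|1_A(x)-1_A(x')|\lesssim\gamma[x,x')+\ell/n,\qquad P_n1_A(y)\ge\delta/2,$$
and that $|U_k(t)|\lesssim\sigma_k$ for $k\le n$ and grid points $t$.

Then $P(E_n)\to1$. Indeed, $1_A(x)\ne1_A(x')$ requires an inspection in $[x,x')$, which has probability $O(\gamma[x,x'))$. Bernstein's inequality and a union bound handle the grid points and $\infty$. Other points add an error $O(\ell/n)$, since each open grid interval contains inspections of only $O(\ell)$ subjects with high probability. **From now on we work on $E_n$.**

Let $v=F-F_*$ for a distribution $F$. Under the quantile coupling of $F$ and $F_*$, the expected $\gamma$-measure of the interval between the two variables is $\int|v|\,d\gamma$. Concavity of $\omega$ gives
$$\sup_x\Big|\int\kappa(x,y)\,v(dy)\Big|+|v(Z)|\lesssim\omega(\|v\|_2). \tag{4.4}$$

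Put $R_F(x)=P_n[1_A(x)/F(A)]$. The map $F\mapsto R_FF$ is one step of the algorithm of Turnbull (1976). Write $\operatorname{osc}_d$ for the largest oscillation over subintervals of $(\tau_1,\tau_2]$ of length $d$.

**LEMMA 3.** *Suppose that $F(A)\ge c_0>0$ for all cells, that $\|v\|\le\varepsilon$, and that $\sigma_0\le\varepsilon\lesssim1$. Then*
$$\|\log R_F\|\lesssim\varepsilon,\qquad \operatorname{osc}_d(\log R_F)\lesssim\varepsilon d+(d\ell/n)^{1/2}\quad(d\ge\ell/n).$$
*Moreover $\log R_F=Z-\mathcal Iv+e$, where*
$$\|Q^m(eF_*)^\natural\|\lesssim\varepsilon^2h_m^2+(\varepsilon\ell/n)^{1/2}h_m.$$

**PROOF.** We have $R_F\ge\delta/2$ and $R_F-1-Z=-P_n[1_A\,v(A)/\{F_*(A)F(A)\}]$. This gives the first two bounds. Expanding once more,
$$e=-\int\kappa(\cdot,y)\,v(dy)+P_n\Big[\frac{1_A\,v(A)^2}{F_*(A)^2F(A)}\Big]+(\log R_F-R_F+1).$$
The function $\log s-s+1$ has derivative $O(\varepsilon)$ on the range of $R_F$. So (4.4) and the definition of $E_n$ give
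$$|e(x)-e(x')|\lesssim\varepsilon^2\gamma[x,x')+(\varepsilon\ell/n)^{1/2}.$$
By infimal convolution, $e=e_1+e_2$ with $\|\dot e_1\|\lesssim\varepsilon^2$ and $\|e_2\|\lesssim(\varepsilon\ell/n)^{1/2}$. Apply Lemma 1 to each part. □

Step 3 of the sampler can be represented as
$$F_j=(1-\beta_j)D_j+\beta_jF_j'.$$
Here $D_j$ puts Dirichlet$(1,\dots,1)$ weights on the $X_i^{(j)}$, $\beta_j\sim\text{Beta}(M_{\theta_j},n)$ and $F_j'\sim\mathcal D_{\alpha_{\theta_j}}$, all independently given $\theta_j$ and $\mathbf X^{(j)}$. Write $R_j=R_{F_j}$ and $v_j=F_j-F_*$. Then
$$F_j=R_{j-1}F_{j-1}+\xi_j+\xi_j',\qquad \xi_j=D_j-R_{j-1}F_{j-1},\qquad \xi_j'=\beta_j(F_j'-D_j).$$
The $\xi_j$ are martingale differences for the history $\mathcal F_j$ of the sampler, given the data. Outside conditional probability $1/n$, every $\xi_j'$ with $j\le n$ has total variation $O(\ell/n)$. We discard the exceptional event.

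**LEMMA 4.** *Let $f_j$ be $\mathcal F_{j-1}$-measurable with $\|f_j\|\le1$, and put $s_j=F_{j-1}(R_{j-1}f_j^2)$. Then*
$$E\big[e^{\lambda\xi_j(f_j)}\mid\mathcal F_{j-1}\big]\le e^{2\lambda^2s_j/n},\qquad|\lambda|\le n/2. \tag{4.5}$$
*Hence, for $k\le n$, we have $|\sum_{j\le k}\xi_j(f_j)|\lesssim\omega(\sum_{j\le k}s_j)$ outside conditional probability $n^{-6}$.*

**PROOF.** Write the Dirichlet weights as standard exponential variables divided by their sum. The sum is independent of the weights and has mean $n$. By Jensen's inequality, the conditional mean of $e^{\lambda D_j(f_j)}$ is therefore at most $\prod_iE\{1-\lambda f_j(X_i^{(j)})/n\}^{-1}$. Use $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$ to get (4.5). The last assertion follows from the exponential supermartingale and a union bound over dyadic values of $\sum s_j$ in $[\ell/n,n]$. □

### 4.3. The nonlinear terms

The main device is an integrating factor. Put $a_k=a_0+\sum_{j<k}\log R_j$, which is $\mathcal F_{k-1}$-measurable. By induction,
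$$e^{-a_k}F_k=F_*+\zeta_k,\qquad \zeta_k=\sum_{j=1}^ke^{-a_j}(\xi_j+\xi_j'). \tag{4.6}$$
The leading stochastic term will be
$$G_k(t)=U_k(t)+\sum_{j=1}^k\xi_j(e^{-a_j}\varphi_{k-j}).$$
Let $\eta_k=\sigma_k/h_k$ and $\lambda_k=\log(k+3)$. Note that $\eta_k\lesssim\ell^{-4}$ for $k\le k_n$.

**PROPOSITION 1.** *Fix $p\in(1,2]$, $\bar b\ge1$ and $c_0>0$, and put $p'=\min\{2,(3p-1)/2\}$. There is a constant $C_1\ge1$ with the following property. Let $\rho\le b\le\bar b$ and $\Lambda\ge1$, and put $\varepsilon_j=bh_j^p+\Lambda\sigma_j$. Let $n\ge n_0(\Lambda)$. Outside an event of conditional probability $O(1/n)$, for every $k\le k_n$, the conditions*
$$\|v_j\|\le\varepsilon_j,\qquad\inf_AF_j(A)\ge c_0\qquad\text{for all }j<k \tag{4.7}$$
*imply*
$$\|a_k\|\le C_1\lambda_k\varepsilon_k/h_k, \tag{4.8}$$
$$\|v_k-G_k\|\le C_1\{\rho h_k^2+b^2h_k^{p'}+\varepsilon_k\eta_k^{1/2}+\Lambda^2\ell^2\sigma_k\eta_k\}, \tag{4.9}$$
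$$\|v_k\|\le C_1\{\rho h_k^2+b^2h_k^{p'}+\sigma_k\}. \tag{4.10}$$

It is essential that $C_1$ does not depend on $\Lambda$.

**PROOF.** Take $n$ so large that $\Lambda^2\ell^2\eta_k\le1$. We have $\varepsilon_j\asymp\varepsilon_k$ for $k/2\le j\le k$, and
$$\lambda_k\varepsilon_k\lesssim h_k,\qquad \rho+\sum_{j<k}\varepsilon_j\lesssim\frac{\lambda_k\varepsilon_k}{h_k^2},\qquad \frac{k\ell}n\le\sigma_k\eta_k,\qquad \frac{(\varepsilon_k\ell/n)^{1/2}}{h_k}\le\varepsilon_k\eta_k^{1/2}.$$
A *block at scale $d$* is one of the points $\tau_1,\infty$, or a subinterval of $(\tau_1,\tau_2]$ with grid endpoints and length of order $d$.

Below we apply Lemma 4 to $O(n^4)$ sequences, indexed by grid intervals and pairs of times. In each, the integrand is set to zero once some $\|a_j\|$ exceeds a suitable constant, and is normalized by a predictable bound. Step 1 shows that this truncation is inactive. Bounds on $v_k$ at grid points extend to $J$ with error $1/n$, by monotonicity of $F_k$. In particular, Lemmas 3 and 4 applied to the last step give the crude bound $\|v_k\|\lesssim\varepsilon_k$. For $k=0$ this follows from $\|v_0\|\lesssim\rho$.

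*Step 1: the size of $a_k$.* By Lemma 3,
$$\operatorname{osc}_d(a_k)\lesssim\lambda_k\varepsilon_kd/h_k^2+k(d\ell/n)^{1/2}. \tag{4.11}$$
At $d=h_k$ this is $O(\lambda_k\varepsilon_k/h_k)$.

Suppose that $\|a_j\|\le C_2$ for $j<k$, so that $\|a_k\|\le C_2+O(1)$. For a block $I$ at scale $h_k$, we have $\sum_{j<k}F_j(I)\lesssim kF_*(I)$. Lemma 4 then gives $|\zeta_k(I)|\lesssim e^{C_2}\eta_kF_*(I)$. Also $F_k(I)/F_*(I)=1+O(\varepsilon_k/h_k)$. If $\varepsilon_k/h_k$ is below a small constant, integrating (4.6) over $I$ gives
$$\|a_k\|\lesssim\lambda_k\varepsilon_k/h_k+e^{C_2}\eta_k.$$
Otherwise $k$ is bounded, and $\|a_k\|\lesssim\rho+\sum_{j<k}\varepsilon_j\lesssim\varepsilon_k$.

The implied constants do not involve $C_2$. Since $\lambda_k\varepsilon_k\lesssim h_k$ and $\eta_k\to0$ uniformly, the induction closes for a large enough $C_2$. As $\eta_k\le\varepsilon_k/h_k$, (4.8) follows.

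*Step 2: increments of $a_k$.* Let $k/2\le j<k$, $m=k-j$ and $f=a_k-a_j$. Lemma 3 and (4.6) give
$$\operatorname{osc}_d(f)\lesssim m\{\varepsilon_kd+(d\ell/n)^{1/2}\},\qquad e^{-f}F_k=F_j+e^{a_j}(\zeta_k-\zeta_j). \tag{4.12}$$
On a block $I$ at scale $h_m$, the oscillation of $f$ is $O(\varepsilon_k/h_m)$. By Lemma 4, the last measure in (4.12) gives $I$ mass $O(\eta_mF_*(I))$, and $\eta_m\le\varepsilon_k/h_m$. Both $F_k(I)$ and $F_j(I)$ equal $F_*(I)\{1+O(\varepsilon_k/h_m)\}$. Hence
$$\|f\|\lesssim\varepsilon_k/h_m \tag{4.13}$$
when the right side is small. When it is not, (4.13) follows from Step 1.

*Step 3: the quadratic remainder.* Put $N_k=v_k-a_kF_*-\zeta_k$. By (4.6) and (4.12),
$$N_k=(1-e^{-a_k})v_k+(1-e^{-a_k}-a_k)F_*,$$
$$N_k-N_j=(1-e^{-f})v_k+(1-e^{-f}-f)F_*+(e^{a_j}-1)(\zeta_k-\zeta_j). \tag{4.14}$$

For any bounded $g$ and $d\gtrsim\varepsilon_k$,
$$[gv_k]_d\lesssim\varepsilon_k\|g\|+d\operatorname{osc}_{\varepsilon_k}(g). \tag{4.15}$$
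To see this, cut an interval of length at most $d$ into pieces of length at most $\varepsilon_k$, and replace $g$ by a constant on each piece. The error is controlled because $F_k+F_*$ gives the interval mass $O(d)$. For the step function, sum by parts and use $\|v_k\|\lesssim\varepsilon_k$.

From (4.8), (4.11) and (4.15),
$$[N_k]_{h_k}\lesssim\Delta_k:=\lambda_k^2\varepsilon_k^2/h_k+\varepsilon_k\eta_k^{1/2}. \tag{4.16}$$

By (4.12), (4.13) and (4.15), the first two terms of (4.14) have $[\,\cdot\,]_{h_m}$ of order at most $\{\varepsilon_k^2+(\varepsilon_k\ell/n)^{1/2}\}/h_m$. In the third term, $a_j$ is predictable. Lemma 4 bounds its contribution from grid intervals and from the two tails by $O(\|a_j\|\sigma_m)$. The incomplete grid intervals contribute $O(\|a_j\|\varepsilon_k)$, because $\zeta_k-\zeta_j=e^{-a_k}F_k-e^{-a_j}F_j$. Thus
$$[N_k-N_j]_{h_m}\lesssim\lambda_k\varepsilon_k^2/h_k+(h_k/h_m)\,\varepsilon_k\eta_k^{1/2}. \tag{4.17}$$

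*Step 4: summation.* Let $y_j=(v_j-N_j)^\natural=(a_jF_*+\zeta_j)^\natural$, and let $e_j$ be the error of Lemma 3 at $F_j$. Then
$$y_{j+1}=Qy_j-LN_j^\natural+\{(Z+e_j)F_*+\zeta_{j+1}-\zeta_j\}^\natural.$$
Solve this recursion and use $1=Q^k+\sum_{m<k}Q^mL$. The result is
$$
\begin{aligned}
v_k-G_k={}&Q^k(a_0F_*)^\natural+Q^kN_k^\natural+\sum_{j<k}Q^{k-1-j}L(N_k-N_j)^\natural\\
&+\sum_{j<k}Q^{k-1-j}(e_jF_*)^\natural+\sum_{j=1}^kQ^{k-j}(e^{-a_j}\xi_j')^\natural.
\end{aligned}
$$

By Lemma 1, the first two terms are $O(\rho h_k^2)$ and $O(\Delta_k)$. In the third, the indices $j\ge k/2$ contribute $O(\Delta_k)$, by (4.17). The indices $j<k/2$ contribute $O(\Delta_k+k^{-1}\sum_{j<k}\Delta_j)$, by (4.16). The fourth term is bounded by a constant times
$$\sum_{j<k}\{\varepsilon_j^2h_{k-1-j}^2+(\varepsilon_j\ell/n)^{1/2}h_{k-1-j}\}\lesssim b^2h_k^2+\Lambda^2\ell\sigma_k^2+\varepsilon_k\eta_k^{1/2}.$$
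The fifth is $O(k\ell/n)$. Finally,
$$\Delta_j\lesssim b^2\lambda_j^2h_j^{2p-1}+\Lambda^2\ell^2\sigma_j\eta_j+\varepsilon_j\eta_j^{1/2}.$$
Both $\Delta_k$ and the average of these bounds over $j<k$ are within the order of (4.9). This proves (4.9).

By (4.2), $\sum_{j\le k}F_{j-1}(\varphi_{k-j}^2)\lesssim1/h_k$. So Lemma 4 and $E_n$ give $|G_k(t)|\lesssim\sigma_k$ on the grid. Since $bh_k^p\eta_k^{1/2}\le b^2h_k^{2p-1}+\sigma_k$, (4.10) follows. □

### 4.4. The population iteration

Proposition 1 alone handles small $\rho$. For a distant start we need an initial estimate. Let $\bar F_0=H$ and $\bar F_{j+1}=\bar R_j\bar F_j$, where $\bar R_j=P[1_A/\bar F_j(A)]$. Put $\bar v_j=\bar F_j-F_*$.

**LEMMA 5.** *If $\rho\le\rho_0$, then $\inf_{j,A}\bar F_j(A)\gtrsim1$ and $\|\bar v_j\|\lesssim h_j^{10/9}$.*

**PROOF.** Let $\bar a_j=\log(d\bar F_j/dF_*)$, and consider the divergences
$$\mathsf K_j=-F_*(\bar a_j),\qquad \mathsf E_j=P\log\{F_*(A)/\bar F_j(A)\}.$$
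Jensen's inequality gives the classical relations $\mathsf K_{j+1}\le\mathsf K_j-\mathsf E_j$ and $\mathsf E_{j+1}\le\mathsf E_j$ [Csiszár and Tusnády (1984)]. Hence $\mathsf K_j\le\rho_0$, which bounds $\bar F_j(A)$ from below. Also $\sum\mathsf E_j\le\rho_0$ and $\mathsf E_j\lesssim h_j^2$.

By Pinsker's inequality for each schedule, $\mathsf E_j\gtrsim\|\bar v_j\|_2^2$. Moreover $\|\bar v_j\|_2^2\gtrsim\|\bar v_j\|^3$. Indeed, a deviation of size $\varepsilon$ at one point persists, with at least half that size, over a distance $\varepsilon/2$ or up to an atom of $\gamma$.

Write $\log\bar R_j=-\mathcal I\bar v_j+\bar e_j$. If $|c(A)|\le|v(A)|$, then by A(ii) the $\gamma$-derivative of $P[1_A\,c(A)]$ is $O(|v(\cdot)|+\|v\|_2)$. The expansion used in Lemma 3 therefore gives
$$\|\dot{\bar e}_j\|_2\lesssim\|\bar v_j\|\,\|\bar v_j\|_2\lesssim(j+1)^{-5/6}.$$

Let $x_j^2=\int\dot{\bar a}_jW^{-1}\dot{\bar a}_j\,d\gamma$, so that $x_0\lesssim1$. We have $\dot{\bar a}_{j+1}=\dot{\bar a}_j+W\bar v_j+\dot{\bar e}_j$ and $\int\dot{\bar a}_j\bar v_j\,d\gamma=-\bar v_j(\bar a_j)\le-\mathsf K_j$. Consequently
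$$x_{j+1}\le(x_j^2-2\mathsf K_j+C\mathsf E_j)^{1/2}+C(j+1)^{-5/6}.$$
Squaring and summing gives first $\max_{j\le k}x_j\lesssim k^{1/6}$ and then $\sum_{j<k}\mathsf K_j\lesssim k^{1/3}$. By monotonicity, $\mathsf K_k\lesssim k^{-2/3}$ and $\mathsf E_{2k}\le\mathsf K_k/k\lesssim k^{-5/3}$. Thus $\|\bar v_k\|\lesssim k^{-5/9}$. □

### 4.5. Proofs of Theorems 1–3

**PROOF OF THEOREM 1.** First suppose that $\rho$ is below a small constant. In Proposition 1 take $p=2$, $\bar b=1$, $c_0=\delta/2$, $b=2C_1\rho$ and $\Lambda=C_1$. Then $C_1(\rho+b^2)\le b$ and $\varepsilon_j\le\delta/4$. So (4.10) propagates (4.7) from each $k$ to the next, and (2.1) follows.

Now suppose that $\rho$ lies between that constant and $\rho_0$. Take $p=10/9$. Take $b\ge\rho_0$ at least twice the constant in the second bound of Lemma 5. Take $c_0\le\delta/2$ at most half the lower bound in that lemma, and put $\Lambda=C_1$. Since $p'>p$, (4.10) propagates (4.7) for all $k$ beyond some fixed $k_0$.

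For the first $k_0$ steps it suffices that $\max_{j\le k_0}\|F_j-\bar F_j\|\to0$ uniformly. This follows from three facts, valid for distributions whose cell masses are at least $c_0$.

- The map $F\mapsto R_FF$ is Lipschitz in the supremum norm.
- The noise of one step is $O(\sigma_0)$ on the grid, by Lemma 4, while each $\bar F_j$ has a bounded density.
- $(P_n-P)[1_A(x)/F(A)]\to0$ uniformly in $x$ and $F$.

For the third fact, approximate $1/s$ by polynomials on $[c_0,1]$. Since $A$ is an interval, $(P_n-P)[1_A(x)F(A)^m]$ is an average of values of $\kappa$. One evaluates $\kappa$ at the least and greatest among $x$, $m$ draws from $F$ and two draws from $F_*$.

Thus (4.7) holds for all $k\le k_n$ with $p=10/9$. By (4.10) it also holds with $p'$ in place of $p$ and with new constants. Finitely many repetitions bring us to $p=2$. As $\rho$ is bounded below, this proves (2.1).

In both cases we may finally take $p=2$, $b\asymp\rho$ and $\Lambda$ constant. Then (4.8) and (4.9) give
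$$\|a_k\|\lesssim\lambda_k(\rho h_k+\eta_k),\qquad\|v_k-G_k\|\lesssim\rho h_k^2+\sigma_k\ell^{-2}. \tag{4.18}$$
Stop the martingale in $G_k$ when (4.7) or (4.8) first fails. This changes it with probability $O(1/n)$. By (4.2), (4.3) and (4.5), both parts of $G_k(t)$ then have second moment $O(1/(nh_k))$. This proves (2.2). □

**PROOF OF THEOREM 2.** By tightness we may assume that $\rho\le\rho_0$. The remainder in (4.18) is $o_P(k^{1/4}n^{-1/2})$. Put $S_n=n^{1/2}k^{-1/4}U_k(t)$. By (4.3) and Lemma 2,
$$P\psi_k^2\sim V(t)\{\sqrt k-(\sqrt{2k}-\sqrt k)\}=(2-\sqrt2)V(t)\sqrt k.$$
Since $\|\psi_k\|^2/(nP\psi_k^2)\lesssim\sqrt k/n\to0$, Lindeberg's theorem gives the limit of $S_n$.

Now fix the data and the start, and consider the stopped martingale. Put $F=F_{j-1}$ and $f=e^{-a_j}\varphi_{k-j}$. Let $\bar f(A)$ be the $F$-mean of $f$ on $A$. The imputation step has variance $n^{-1}\{F(R_Ff^2)-P_n\bar f^{\,2}\}$. The Dirichlet weights add the expected empirical variance of $f$, divided by $n+1$. Hence
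$$n\operatorname{Var}(\xi_j(f)\mid\mathcal F_{j-1})=2F(R_Ff^2)+O\{n^{-1}+F(|f|)^2\}.$$
By (4.2), this equals
$$2c_{2(k-j)}+O\big\{\varepsilon_{j-1}+\|a_j\|h_{k-j}+h_{k-j}^2\big\}.$$
By (4.18), the errors sum to $O(\lambda_k+\ell\eta_k\sqrt k)=o(\sqrt k)$. Lemma 2 gives $2\sum_{m<k}c_{2m}\sim\sqrt2\,V(t)\sqrt k$.

By (4.5), the conditional fourth moment of $\xi_j(f)$ is $O\{n^{-2}(h_{k-j}+\varepsilon_{j-1})^2\}$. The sum of these moments is $O(\lambda_k/n^2)=o(k/n^2)$, which is Lyapunov's condition. The martingale central limit theorem [Hall and Heyde (1980), Chapter 3] now applies. It does so along every sequence of data sets in $E_n$ and admissible starts, which gives the conditional limit.

The conditional $\Phi(\pm z)$ quantiles are therefore
$$F_*(t)+k^{1/4}n^{-1/2}\{S_n\pm z(\sqrt2\,V(t))^{1/2}+o_P(1)\}.$$
Since $\sqrt2/(2-\sqrt2)=1+\sqrt2$, (2.3) follows. □

**PROOF OF THEOREM 3.** The upper bound in (i) is (2.2). For the lower bound, use the time scale in which the given $H_\theta$ is uniform on $J$. Let $\psi$ be a smooth compactly supported function with $\psi(0)=1$. Compare $H_\theta$ with $H_\theta+crd^2\psi((\cdot-t)/d)$, where $d=c(nr^2)^{-1/5}$ and $c$ is small. Both belong to $\mathcal C(r)$. The Kullback–Leibler divergence between the two laws of the data is $O(nc^2r^2d^5)=O(c^7)$. The values at $t$ differ by a multiple of $r^{1/5}n^{-2/5}$. Le Cam's two-point lemma completes the proof of (i).

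For (ii), let $k^*$ be the least $k$ with $\rho h_k^2\le\sigma_k$. Then $k^*\le k_n$ for large $n$, and $\sigma_{k^*}\lesssim\sigma_0+\rho^{1/5}(\ell/n)^{2/5}$. On the event (2.1), $\|v_j\|\le2C\sigma_j$ for $k^*\le j\le k_n$. If $C'\ge4C$, it follows that $\hat k\le k^*$ and $\|v_{\hat k}\|\le(C'+2C)\sigma_{k^*}$. When $F_*$ is in the family, $\rho=O_P(n^{-1/2})$, so $k^*=0$ with probability tending to one. □

## 5. Analysis of the later iterations

We show that, by time $k_n$, the chain has lost most of its distinct imputed values. This makes its law a warm start in the sense of Lovász and Simonovits (1993), a property that persists at all later times. In this section the tails are not merged, and $a_j$ is constant on each tail. Probabilities concerning the sampler are conditional on the data. Let $\#_j$ be the number of distinct values in $\mathbf X^{(j)}$.

**LEMMA 6.** *With probability tending to one, $\#_j\le n^{1/3}\ell^8$ for some $j\in[k_n/2,k_n]$.*

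**PROOF.** Let $\chi_j$ be the indicator that $\|a_i\|\le C_2$ for all $i\le j$. It is $\mathcal F_{j-1}$-measurable. By (4.18), $\chi_{k_n}=1$ with probability tending to one for a suitable constant $C_2$. The function $\psi(x)=x\log(e^{C_2+1}/x)$ is nonnegative, increasing and concave on $[0,e^{C_2}]$. Let $n_j(z)$ be the multiplicity of $z$ in $\mathbf X^{(j)}$, and put
$$\Psi_j=\sum_z\psi\big(e^{-a_j(z)}n_j(z)/n\big).$$
Then $0\le\chi_j\Psi_j\lesssim\ell$.

For a value $z$ in $\mathbf X^{(j)}$,
$$E\big[e^{-a_{j+1}(z)}n_{j+1}(z)/n\mid\mathcal F_j\big]=e^{-a_j(z)}F_j\{z\}\le e^{-a_j(z)}D_j\{z\}.$$
Given $\mathbf X^{(j)}$, the variable $D=D_j\{z\}$ is Beta$(m,n-m)$ with $m=n_j(z)$. Hence
$$E[D\log D]=\frac mn\Big\{\log\frac mn+u(m)-u(n)\Big\}\ge\frac mn\log\frac mn+\frac1{3n}-\frac m{2n^2}.$$
Here $u(m)$ is the digamma function at $m+1$ minus $\log m$, and $1/(3m)\le u(m)\le1/(2m)$.

Values that are new at step $j+1$ contribute $O(\ell\,E\beta_j)=O(\ell/n)$ to $E\chi_{j+1}\Psi_{j+1}$. Jensen's inequality for the old values now gives
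$$E\chi_{j+1}\Psi_{j+1}\le E\chi_j\Psi_j-cE(\chi_j\#_j)/n+C\ell/n.$$
Thus $\sum_{j\le k_n}E(\chi_j\#_j)\lesssim n\ell$. Since $n\ell/(k_nn^{1/3}\ell^8)\to0$, Markov's inequality finishes the proof. □

Let $\mathsf L(F)=\prod_iF(A_i)/F_*(A_i)$, and let $\Pi_n(dF)=\mathsf L(F)\Pi(dF)$ be the unnormalized posterior. With $v=F-F_*$ and $x_i=v(A_i)/F_*(A_i)$, we have
$$n^{-1}\sum x_i=v(Z),\qquad n^{-1}\sum x_i^2=\langle v,v\rangle+\iint\kappa\,dv\,dv.$$
Quadratic bounds for $\log(1+x)$ and (4.4) give
$$-C\{\|v\|_2^2+\omega(\|v\|_2)\}\le n^{-1}\log\mathsf L(F)\le-c\|v\|_2^2+C\omega(\|v\|_2). \tag{5.1}$$
The upper bound holds for all $F$. The lower bound holds when the cell masses of $F$ are bounded below.

**PROPOSITION 2.** *Uniformly in $k\ge k_n$ and in measurable sets $\mathcal B$ of distributions,*
$$P(F_k\in\mathcal B)\le o(1)+\exp(Cn^{1/3}\ell^9)\,\Pi_n(\mathcal B).$$

**PROOF.** Generate each $F_i'$ by the stick-breaking construction of Sethuraman (1994). For $k_n/2\le j\le k_n$, form a list consisting of the coordinates of $\mathbf X^{(1)}$ and the first $n$ atoms of each $F_i'$ with $i<j$. It has at most $n^2$ entries. Each entry has conditional law at most $C\bar H$ given the earlier ones. So the joint law of any $m$ different entries is at most $C^m\bar H^{\otimes m}$.

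Call a point $z$ *regular* if $\inf_\theta(dH_\theta/d\bar H)(z)\ge n^{-4/\delta}$. Let $\Omega_j$ be the event that

- $\#_j\le n^{1/3}\ell^8$;
- $\mathsf L(F_{j-1})\ge\exp(-Cn^{1/3})$; and
- every coordinate of $\mathbf X^{(j)}$ is a regular point on the list.

Then $P(\bigcup_j\Omega_j)\to1$. The first condition is Lemma 6. The second follows from (2.1) and (5.1), since $\|v_{j-1}\|\lesssim n^{-1/3}/\ell$. For the third, Assumption C and Markov's inequality make all listed points regular with high probability. The unlisted atoms of each $F_i'$ have expected total mass at most $\{M/(M+1)\}^n$. As the cell masses stay bounded below, with high probability none of them is ever imputed.

Fix a partition of $\{1,\dots,n\}$ into $m\le n^{1/3}\ell^8$ classes of sizes $n_1,\dots,n_m$. Consider vectors $\mathbf x$ with this pattern of ties, with regular distinct values $z_1,\dots,z_m$, and with $x_i\in A_i$ for all $i$. On the second condition defining $\Omega_j$,
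$$P(\mathbf X^{(j)}=\mathbf x\mid\mathcal F_{j-1})=\frac{\prod_sF_{j-1}\{z_s\}^{n_s}}{\prod_iF_{j-1}(A_i)}\le e^{Cn^{1/3}}\frac{\prod_s(n_s/n)^{n_s}}{\prod_iF_*(A_i)}.$$
Sum over the choices of $z_1,\dots,z_m$ from the list and take expectations. On this pattern, the law of $\mathbf X^{(j)}$ restricted to $\Omega_j$ has $\bar H^{\otimes m}$-density at most
$$(Cn^2)^me^{Cn^{1/3}}\frac{\prod_s(n_s/n)^{n_s}}{\prod_iF_*(A_i)}. \tag{5.2}$$

Let $\Pi_n^X$ be the unnormalized posterior of the complete sample. By the Pólya urn formula, its density at the same point is
$$\frac1{\prod_iF_*(A_i)}\int\frac{M_\theta^m\prod_s(n_s-1)!}{M_\theta(M_\theta+1)\cdots(M_\theta+n-1)}\prod_s\frac{dH_\theta}{d\bar H}(z_s)\,\nu(d\theta)\ge\frac{n^{-Cm}}{\prod_iF_*(A_i)}\,\frac{\prod_sn_s!}{n!}.$$
A multinomial probability is at most one, so $\prod_s(n_s/n)^{n_s}\le\prod_sn_s!/n!$. Comparison with (5.2) gives
$$P(\Omega_j,\ \mathbf X^{(j)}\in\cdot\,)\le\exp(Cn^{1/3}\ell^9)\,\Pi_n^X.$$
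Steps 2 and 3 of the sampler map $\Pi_n^X$ to $\Pi_n$, and step 1 maps $\Pi_n$ to $\Pi_n^X$. So this domination passes to every later iteration. Sum over $j$. □

**PROOF OF THEOREM 4.** The change of time scale affects the norms only by constant factors, which the estimates below absorb. By (5.1), the set $\{\|v\|_2\gtrsim n^{-1/3}\ell^5\}$ has $\Pi_n$-measure at most $\exp(-cn^{1/3}\ell^{10})$. Proposition 2 then gives the upper bound.

For the lower bound we use prior mass, as in Castillo (2008). Let $\mathcal B=\{\|v\|_{L^2(J)}\le r\}$ with $r\asymp n^{-1/3}\ell^{-9}$. Divide $J$ into $2m$ intervals of equal length $d$, where $m=\lfloor c/r\rfloor$.

Suppose that one of these intervals $I$ has $F(I)\le d/2$. Then $v(s)-v(s+7d/8)\ge3d/8$ for $s$ in its first eighth, so $\int_Iv^2\gtrsim d^3$. For small $c$, every $F\in\mathcal B$ therefore gives mass more than $d/2$ to at least $m$ of the intervals.

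For disjoint $I_1,\dots,I_m$, the Dirichlet moment formula gives
$$E_\Pi\prod_sF(I_s)\le\frac{M\,(M/m)^m}{(m-1)!}.$$
By Markov's inequality and a union bound,
$$\Pi(\mathcal B)\le4^m(2/d)^m\frac{M\,(M/m)^m}{(m-1)!}\le\exp(-cn^{1/3}\ell^{10}).$$
The expectation of $\Pi_n(\mathcal B)$ over the data equals $\Pi(\mathcal B)$. So $\Pi_n(\mathcal B)\le\exp(-cn^{1/3}\ell^{10}/2)$ with probability tending to one, and Proposition 2 applies again.

Finally, Proposition 2 applied to the set of all distributions shows that $\Pi_n$ has total mass at least $\frac12\exp(-Cn^{1/3}\ell^9)$. Dividing by this mass gives both bounds for the posterior. □

## 6. Remarks on the assumptions

The atoms of the inspection law at $\tau_1$ and $\tau_2$ are a real restriction of our proof. The ratio of the starting distribution to the truth generally jumps at the ends of the window, since each tail is seen only through its total mass. The atoms make these jumps finite in the norms of Lemmas 1 and 5. We expect Theorem 2 to hold at interior points without them, but we have not proved this. Exact observations and arbitrarily short cells are also outside Assumption A.

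Theorem 2 requires a deterministic number of iterations, large enough to make the bias negligible. It does not assert coverage at the adaptive time $\hat k$. The powers of $\log n$ have not been optimized, and we do not identify the limit law when $k$ is of exact order $n^{2/3}$.

The intervals of Theorem 2 are not posterior credible intervals. Under Assumption C, and whenever $k\le n^{2/3-\epsilon}$ grows at least as fast as $n^{2/5}$, Theorems 1 and 4 show that the law of $F_k$ and the posterior are asymptotically singular. In that range the validity of the intervals comes from the dynamics of the sampler.
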